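# A thermostat that makes the "middle" scheme exponentially accurate for anharmonic systems at a fixed time interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The "middle" scheme of molecular dynamics samples the configurations of a harmonic system exactly, whichever Maxwell-preserving thermostat is used. We show that for anharmonic systems its time-step error can be made exponentially small by changing the thermostat alone. The new thermostat acts only on the momenta, preserves the Maxwell distribution exactly, has one parameter $R$, and depends on neither the potential nor the time interval. We consider periodic or quadratically confining potentials with bounded second and third derivatives, and any fixed time interval below the Verlet stability limit. The coordinates then reach total variation error $\varepsilon$ after $O(\log^2(1/\varepsilon))$ force evaluations, without a Metropolis test. For periodic systems the stationary bias is $O(e^{-cR^2})$ and the relaxation time is $O(R^2)$ steps. Under size-independent local bounds and a diagonal dominance condition, $R^2$ need only be logarithmic in the system size and the heat-bath relaxation time. No Maxwell-preserving thermostat can remove the error of the "side" or "end" scheme for the harmonic oscillator.

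## I. Introduction

Molecular dynamics (MD) samples the canonical ensemble by combining the Verlet algorithm with a thermostat. The finite time interval $\Delta t$ biases the sampled distribution. Reducing $\Delta t$ reduces the bias only by a power law, so the cost of reaching error $\varepsilon$ in this way is a power of $1/\varepsilon$.

The position of the thermostat within the step matters. Leimkuhler and Matthews [1] found that the BAOAB splitting of Langevin dynamics has a configurational error of second order, which improves to fourth order at infinite friction. A rigorous analysis was given in Ref. [2], and similar superconvergence was found for adaptive [3] and generalized [4] Langevin thermostats. In all these results the bias is a fixed power of $\Delta t$. Zhang *et al.* [5] observed that the same arrangement, which they called the "middle" scheme, is configurationally exact for harmonic systems with *any* thermostat that preserves the Maxwell distribution. In their anharmonic tests the Andersen, Langevin and Nosé–Hoover chain thermostats gave similar errors, and they suggested that other thermostats would behave likewise. This leaves open how much accuracy the freedom to choose the thermostat can provide.

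Discretization bias can be avoided by leaving this framework. Examples are the Metropolis correction [6], velocity-jump processes [7–9], and recent rejection samplers that use only forces [10, 11]. For log-concave targets, several of these have better dependence on dimension than the method below. Our question is whether the unmodified middle scheme can attain high accuracy when its thermostat sees neither the coordinates nor the force.

The purpose of this paper is to show that it can. We construct a thermostat that slows the sampling by a factor of order $R^2$ and in return makes the error exponentially small in $R^2$. The potential must be periodic or quadratically confining, with bounded second and third derivatives, and $\Delta t$ must be below the stability limit. No convexity is needed. The thermostat realizes the Cayley transform of a jump generator that is affine in the momentum, apart from a far-tail cutoff. The unknown momentum then cancels between consecutive steps, by the algebra that gives the Peaceman–Rachford method [12] its exact fixed points.

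Section II constructs the thermostat. Section III describes the schemes and states the results. Section IV presents the error analysis, with the stability estimates deferred to Appendices A–C. Examples are given in Section V and conclusions in Section VI.

## II. A thermostat built from exponential collisions

We use mass-weighted coordinates and set $k_BT=1$. The system has $d$ degrees of freedom, potential $U$, force $F=-\nabla U$, and configurational distribution $\pi\propto e^{-U}$. The Maxwell distribution is the standard Gaussian on $\mathbb R^d$. For probability measures we write $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$.

### 1. Exponential jumps

**Lemma 1.** *Let $\rho=e^{-V}$ be a bounded $C^1$ density with integrable gradient, on $\mathbb R^d$ or on a periodic box. Fix a coordinate $i$ and a length $\ell>0$. Draw $r$ from the exponential distribution of mean one, and move $x$ to $x+s\ell re_i$, giving the sign $s=\pm1$ the weight $[1-s\ell\,\partial_iV(x)]/2$. This kernel preserves $\rho$. If some weights are negative, it does so as a signed kernel.*

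*Proof.* The sign $s$ contributes to the new density at $x$ the amount

$$
\frac12\int_0^\infty e^{-r}(\rho+s\ell\,\partial_i\rho)(x-s\ell re_i)\,dr
=-\frac12\int_0^\infty\frac{d}{dr}\big[e^{-r}\rho(x-s\ell re_i)\big]dr=\frac{\rho(x)}2 .\qquad\square
$$

With nonnegative weights, this is a one-dimensional velocity-jump process of the kind used in Refs. [7–9], observed at Poisson times.

### 2. The thermostat

For $R>0$ define

$$
\chi(t)=\max\{-R/2,\min\{t,R/2\}\},\qquad H(t)=\int_0^t\chi .
$$

For a vector $u$, apply $\chi$ componentwise and put $H(u)=\sum_iH(u_i)$. Given the incoming momentum $p$, set $u=p$ and proceed as follows.

1. *Collide.* Choose $i$ uniformly from $\{1,\dots,d\}$, draw an exponential $r$ of mean one, and choose $s=\pm1$ with probability $[1+s\chi(u_i)/R]/2$. Replace $u$ by $u-sre_i/R$.
2. *Stop or repeat.* With probability
$$\alpha(u)=\tfrac12\exp\big[H(u)-|u|^2/2\big]\tag{1}$$
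stop and return $p'=-u$. Otherwise go back to 1.

While $|u|_\infty\le R/2$, we have $\chi(u)=u$ and $\alpha(u)=1/2$. For large $R$ a typical call therefore makes about two small collisions and reverses the momentum. Momentum-reversing Langevin thermostats were studied in Ref. [13] under the name "virtual dynamics".

**Lemma 2.** *The thermostat terminates almost surely from every $p$ and preserves the Maxwell distribution.*

*Proof.* By Lemma 1, the collision kernel $P$ preserves the finite measure $m=e^{-H}du$. Poincaré recurrence and $\alpha>0$ give termination from almost every starting point. The law of $u$ is absolutely continuous once every coordinate has been chosen, so termination holds from every starting point.

Iterating $m=(\alpha m)P+((1-\alpha)m)P$ and multiplying by $\alpha$ gives

$$
\alpha m\ \ge\ (\alpha m)\sum_{j\ge0}[P(1-\alpha)]^jP\alpha .
$$

The sum is the Markov kernel from $p$ to the final $u$. Both sides have the same mass, so they are equal. Finally, $\alpha m$ is proportional to the Maxwell distribution, which is even. $\square$

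## III. Thermostat schemes and main results

Put $\sigma=\Delta t/2$, and let $q$ denote the momentum at integer times. One step $(x,q)\mapsto(x',q')$ of the middle scheme is

$$
p=q+\sigma F(x),\quad y=x+\sigma p,\quad p\xrightarrow{\ \text{thermostat}\ }p',\quad x'=y+\sigma p',\quad q'=p'+\sigma F(x').\tag{2}
$$

It needs one new force evaluation. The "end" scheme instead applies the thermostat after a complete velocity Verlet step, and the "side" scheme applies it both before and after.

We assume that $U\in C^3$ has bounded second and third derivatives and that, for some $\kappa>0$,

$$
B(x):=I-\frac{\Delta t^2}{4}\nabla^2U(x)\ \ge\ \kappa I\quad\text{for all }x.\tag{3}
$$

This is the stability condition $\omega\Delta t<2$ for the largest local frequency $\omega$. We consider two kinds of system.

- *Periodic:* $x$ lies in a rectangular box with periodic boundary conditions.
- *Confining:* $x\in\mathbb R^d$ and $x\cdot\nabla U(x)\ge m_0|x|^2-m_1$, with $m_0>0$.

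**Theorem 1.** *Under these assumptions, run Eq. (2) with the thermostat of Section II, from any point $x_0$ and a Maxwell momentum $q_0$. There are $C,c,R_0>0$, depending only on $U$, $\Delta t$ and $x_0$, such that for $R\ge R_0$ and $n\ge1$,*

$$
\|\mathrm{Law}(x_n)-\pi\|\le C\big(e^{-cn/R^2}+n\,e^{-cR^2}\big).\tag{4}
$$

*For a periodic system the factor $n$ may be omitted. In that case the scheme has a unique stationary distribution $\mu$, and its configurational marginal satisfies $\|\mu_x-\pi\|\le Ce^{-cR^2}$.*

Taking $R^2$ and $n/R^2$ to be large multiples of $\log(1/\varepsilon)$ gives error $\varepsilon$ after $O(\log^2(1/\varepsilon))$ steps, with $\Delta t$ fixed.

The constants in Theorem 1 may grow rapidly with $d$. To follow the system size, consider a periodic system and let $\Lambda\ge1$ bound the sides of the box and, for every $k$, the quantities

$$
\sigma\|F_k\|_\infty,\qquad\sum_i\|B_{ki}\|_\infty,\qquad\sigma\sum_i\|\partial_iB_{ki}\|_\infty .\tag{5}
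$$

Let $\gamma\in(0,1]$ be a lower bound for the spectral gap of the single-coordinate heat-bath dynamics. That is,

$$
\gamma\,\mathrm{Var}_\pi g\le\sum_i\pi(\mathrm{Var}_i\,g)\quad\text{for all }g\in L^2(\pi),\tag{6}
$$

where $\mathrm{Var}_i$ is the variance conditional on all coordinates except the $i$th. Comparison with the uniform measure, for which $\gamma=1$, shows that $\gamma=e^{-(\max U-\min U)}$ is always admissible.

**Theorem 2.** *Let $U\in C^3$ be periodic, with $\Lambda$ and $\gamma$ as above, and suppose that $B_{kk}-\sum_{i\ne k}|B_{ki}|\ge\kappa>0$ everywhere, for all $k$. There are $C,c>0$, depending only on $\Delta t,\kappa,\Lambda$, such that the following holds whenever $R^2\ge C\log(2d/\gamma)$. The scheme has a stationary distribution, and every stationary distribution satisfies*

$$\|\mu_x-\pi\|\le e^{-cR^2}.\tag{7}$$

*Along a stationary trajectory, every measurable $\varphi$ with $|\varphi|\le1$ satisfies*

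$$
\Big\|\frac1n\sum_{k=0}^{n-1}\varphi(x_k)-\pi(\varphi)\Big\|_{L^2}
\le CR\sqrt{\frac{d\,\mathrm{Var}_\pi\varphi}{\gamma n}}+\frac{Cd^2R^2\log(dR)}{\gamma n}+e^{-cR^2}.\tag{8}
$$

The last statement shows that the placement of the thermostat is essential.

**Proposition 3.** *Let $U=\omega^2x^2/2$ and fix $0<\omega\Delta t<2$. For the side or end scheme with a Maxwell initial momentum, there is no sequence of Maxwell-preserving thermostats and run lengths along which the law of the final coordinate converges to $\pi$ from every $x_0$.*

## IV. Error analysis

Throughout, $z=(x,q)$ and $\ell=\sigma/R$. The letters $C,c$ denote positive constants independent of $R$, and $R$ is taken sufficiently large.

### 1. An exact cancellation between consecutive steps

Let $Q_v(x,\cdot)$ be the law of $x+s\ell re_i$, where $i$ is uniform, $r$ is exponential of mean one, and $s$ has weight $(1+sv_i/R)/2$. This kernel is **affine in $v$**. Define the probability measures

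$$
Q(x,\cdot)=Q_{\chi(\sigma F(x))}(x,\cdot),\qquad Q^\pm_z=Q_{\chi(\sigma F(x)\pm q)}(x,\cdot).
$$

By Lemma 1, $Q$ preserves $\pi$ exactly if $\sigma|F|_\infty\le R/2$ everywhere. On the set

$$G=\{z:\ |q|_\infty+\sigma|F(x)|_\infty\le R/4\}$$

the cutoff is inactive, and therefore

$$Q_z^++Q_z^-=2Q(x,\cdot).\tag{9}$$

Let $K_0$ be the *idealized* step, in which the stopping probability in Eq. (1) is replaced by $1/2$. Its number of collisions $J$ satisfies $\Pr(J=j)=2^{-j}$, independently of the collision sequence. The sum $S$ of the $J$ variables $r$ is exponential with mean two. From $z\in G$, the true and idealized steps can be coupled to agree unless $S>R^2/4$, an event of probability $e^{-R^2/8}$.

For a bounded function $g$ of the coordinates, put

$$
a^\pm(z)=\int[g(w)-g(x)]\,Q_z^\pm(dw),\qquad\Gamma^\pm(z)=\int[g(w)-g(x)]^2\,Q^\pm_z(dw),
$$

$$Z(z,z')=g(x')-g(x)-a^+(z)-a^-(z').\tag{10}$$

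**Lemma 3.** *For every $z$, if $z'\sim K_0(z,\cdot)$, then*

$$\mathbb EZ=0,\qquad \mathbb EZ^2\le\Gamma^+(z)+2\,\mathbb E\Gamma^-(z').\tag{11}$$

*Proof.* Let $u^{(j)}$ be the value of $u$ after $j$ collisions, and set $x^{(j)}=y-\sigma u^{(j)}$. Eq. (2) gives

$$
(x^{(0)},u^{(0)})=(x,\sigma F(x)+q),\qquad (x^{(J)},u^{(J)})=(x',\sigma F(x')-q').
$$

Given the past, $x^{(j+1)}$ has law $Q_{\chi(u^{(j)})}(x^{(j)},\cdot)$. Let $a_j$ and $\Gamma_j$ be the conditional mean and mean square of $g(x^{(j+1)})-g(x^{(j)})$. Then $(a_0,\Gamma_0)=(a^+,\Gamma^+)(z)$ and $(a_J,\Gamma_J)=(a^-,\Gamma^-)(z')$.

Let $\epsilon_j=+1$ if the thermostat continues after collision $j$, and $\epsilon_j=-1$ if it stops. These are fair coin tosses, and

$$
Z=\sum_{j=1}^J\big[g(x^{(j)})-g(x^{(j-1)})-a_{j-1}\big]+\sum_{j=1}^J\epsilon_ja_j .
$$

Taken in chronological order, the terms are bounded martingale differences, and $\mathbb EJ=2$. Hence $\mathbb EZ=0$.

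For any bounded $f_j=f(u^{(j)})$, fairness of the coins gives $\mathbb E\sum_{j=1}^{J-1}f_j=\mathbb Ef_J$. Orthogonality of the martingale differences then gives

$$
\mathbb EZ^2=\Gamma_0-a_0^2+\mathbb E(\Gamma_J-a_J^2)+2\mathbb Ea_J^2 .
$$

Since $a_J^2\le\Gamma_J$, Eq. (11) follows. $\square$

For any Markov kernel $K$ on phase space, define its defect by

$$D(z)=\|K(z,\cdot)-K_0(z,\cdot)\|+\mathbf 1_{z\notin G}.$$

Let $\mu$ be stationary for $K$, and take $|g|\le1$. The stationary mean of $Z$ is $-\mu(a^++a^-)$. Since $|Z|\le6$, Lemma 3 bounds its absolute value by $12\int\|K(z,\cdot)-K_0(z,\cdot)\|\,\mu(dz)$. By Eq. (9), the function $a^++a^--2(Q-1)g$ vanishes on $G$, and it is bounded by $8$ elsewhere. Thus

$$\|\mu_xQ-\mu_x\|\le3\,\mu(D).\tag{12}$$

No expansion in $\Delta t$ has been made. The joint distribution $\mu$ remains unknown, but its configurational marginal satisfies a closed equation up to the defect.

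Let $\tau$ be the least integer with $\sup_{x,\tilde x}\|Q^\tau(x,\cdot)-Q^\tau(\tilde x,\cdot)\|\le1/2$. Applying $Q^\tau$ and the triangle inequality gives, for any probability measures $\nu,\nu'$,

$$\|\nu-\nu'\|\le2\tau\big(\|\nu Q-\nu\|+\|\nu'Q-\nu'\|\big).\tag{13}$$

It remains to show that the defect is exponentially small on average and that the relevant chains mix in polynomial time.

### 2. Configurational distribution of a general system

For a periodic system let $K$ be the true step.

For a confining system, fix $c_0>0$ so small that the ball $|z|\le c_0R$ lies in $G$. This is possible because $F$ is Lipschitz. Let $K$ be the chain on this ball that makes an idealized step and resets to the origin if the step leaves the ball. Likewise, let $\bar Q$ be $Q$ with a reset to the origin on leaving $|x|\le c_0R$. The resets are used only in the proof.

**Lemma 4** (Appendices A and B). *Under the assumptions of Theorem 1, $K$ has a unique stationary distribution $\mu$. There is a function $W\ge1$ with $\mu(W)\le C$ and $\mathbb EW(x_0,q_0)\le C$ such that*

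$$
D\le Ce^{-cR^2}W,\qquad K^nW\le CW,\qquad\|K^n(z,\cdot)-\mu\|\le Ce^{-cn/R^2}W(z).\tag{14}
$$

*In the confining case, the mixing time $\tau$ of $\bar Q$ is at most $CR^4$.*

**Lemma 5** (Appendix C). *For a periodic system and $R\ge8\Lambda$, the norm of $Q$ on the mean-zero functions in $L^2(\pi)$ is at most $1-c\gamma/(dR^2)$, and*

$$\tau\le C\gamma^{-1}d^2R^2\log(dR).\tag{15}$$

*The constants depend only on $\sigma$ and $\Lambda$.*

*Proof of Theorem 1.* Lemma 4 and Eq. (12) give $\|\mu_xQ-\mu_x\|\le Ce^{-cR^2}$.

In the periodic case $\pi Q=\pi$. Eqs. (13) and (15) then give $\|\mu_x-\pi\|\le Ce^{-cR^2}$, after decreasing $c$. The last bound in Eq. (14) completes this case.

In the confining case, $W\ge e^{c|z|^2}$ by its construction in Appendix A. So $\mu_x$ gives mass at most $Ce^{-cR^2}$ to $|x|>c_0R/2$. From the remaining points, a $Q$-jump leaves the ball with probability at most $e^{-cR^2}$. Hence $\|\mu_x\bar Q-\mu_x\|\le Ce^{-cR^2}$.

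The same bound holds for $\pi$ conditioned on the ball. Indeed, $\pi$ has Gaussian tails, and by Lemma 1 it is invariant under the signed kernel $Q_{\sigma F(x)}(x,\cdot)$. That kernel equals $Q$ on the ball and has total variation at most $C(1+|x|)$ outside it. Eq. (13), applied to $\bar Q$, now gives $\|\mu_x-\pi\|\le Ce^{-cR^2}$.

Finally, couple the true scheme with $K$. The initial state lies outside the ball with probability at most $Ce^{-cR^2}$, in which case we start $K$ at the origin. From a common state $z$, the chains separate with probability at most $e^{-R^2/8}+D(z)$. By Eq. (14), they separate within $n$ steps with probability at most $Cne^{-cR^2}$. This proves Eq. (4). $\square$

### 3. Bias and statistical error for large periodic systems

*Proof of Theorem 2.* Appendix A.1 shows that a stationary distribution exists and that each one satisfies $\mu(D)\le Cde^{-cR^2}$, with constants independent of $d$. Eqs. (12) and (13) give $\|\mu_x-\pi\|\le6\tau\mu(D)$. With Eq. (15), this yields Eq. (7), because the condition on $R$ absorbs all polynomial factors in $d$, $R$ and $1/\gamma$.

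For the statistical error we use a Poisson equation, as in Ref. [14]. Put $\bar\varphi=\varphi-\pi(\varphi)$ and $g=\sum_{k\ge0}Q^k\bar\varphi$. Then $(1-Q)g=\bar\varphi$ and $|g|\le4\tau$. Summing Eq. (10) along the trajectory and using Eq. (9) gives

$$
\sum_{k<n}Z(z_k,z_{k+1})=2\sum_{k<n}\bar\varphi(x_k)+O\Big(\tau+\tau\sum_{k<n}D(z_k)\Big).
$$

By Lemma 3, the conditional mean of the $k$th term on the left is $O(\tau D(z_k))$. Subtracting these means leaves a martingale. Since $D\le2$, the left side of Eq. (8) is at most

$$\sqrt{\mathbb EZ^2/(4n)}+C\tau/n+C\tau\sqrt{\mu(D)}.\tag{16}$$

Let $\Gamma(x)=\int[g(w)-g(x)]^2Q(x,dw)$. Eq. (9) gives $\Gamma^++\Gamma^-=2\Gamma$ on $G$. By Eq. (11), stationarity and the bias bound,

$$\mathbb EZ^2\le4\pi(\Gamma)+C\tau^3\mu(D).$$

Lemma 5 gives $\pi(\Gamma)=2\pi(g\bar\varphi)\le C\gamma^{-1}dR^2\,\mathrm{Var}_\pi\varphi$. Substitution in Eq. (16) proves Eq. (8). $\square$

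### 4. The side and end schemes

*Proof of Proposition 3.* The velocity Verlet step preserves volume and the quadratic form $q^2+\omega^2(1-\sigma^2\omega^2)x^2$. As noted in Ref. [5], both schemes therefore preserve the product of the Maxwell distribution and the centered Gaussian $\tilde\pi$ of variance $[\omega^2(1-\sigma^2\omega^2)]^{-1}$. If convergence to $\pi$ held from every $x_0$, averaging over $x_0\sim\tilde\pi$ and using dominated convergence would give $\tilde\pi=\pi$, which is false. $\square$

## V. Examples

### 1. Classical canonical ensembles

Consider coupled rotors, $U=-K_{\rm c}\sum_{\{i,j\}}\cos(x_i-x_j)$, where the sum runs over the edges of a graph of maximal degree $b$. The quantities in Eq. (5) are bounded independently of the number of rotors, and

$$B_{kk}-\sum_{i\ne k}|B_{ki}|\ge1-b|K_{\rm c}|\Delta t^2/2 .$$

Theorem 2 applies whenever $b|K_{\rm c}|\Delta t^2<2$. The stationary joint distribution of all $d$ angles is then within $\varepsilon$ of $\pi$ for a choice $R^2=O(\log(2d/(\gamma\varepsilon)))$.

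### 2. Quantum canonical ensembles

In path integral MD, the effective potential is a nonnegative quadratic spring term plus the average of $U$ over the beads [5]. If $U$ is confining with bounded second and third derivatives, so is the effective potential. This remains true after a staging or normal-mode transformation, since these are invertible linear maps. For a fixed number of beads, Theorem 1 therefore applies to the bead distribution at every $\Delta t$ for which the effective potential satisfies Eq. (3).

## VI. Concluding remarks

The power-law configurational error seen with standard thermostats is not intrinsic to the middle scheme. For the potentials considered here, one family of momentum-only thermostats makes that error exponentially small throughout the Verlet stability range. The side and end schemes cannot be repaired in this way, even for the harmonic oscillator.

The gain has a price. A step moves about two coordinates, each by a distance of order $\Delta t/R$, so the motion is diffusive and has no dynamical meaning. This accounts for the factor $dR^2$ in the leading variance term of Eq. (8). We make no claim that the method is faster than Langevin dynamics at moderate accuracy. Our assumptions also exclude singular and superquadratic potentials. For confining systems we have controlled runs of exponentially long duration, not the stationary distribution.

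Two questions remain. One is whether a thermostat that moves all coordinates at once can have comparable accuracy. The other is whether some ergodic Maxwell-preserving thermostat can remove the bias entirely.

## Appendix A. Lyapunov estimates

Let $T(x)=x+\sigma^2F(x)$, so that $\nabla T=B$. Along the collisions of one step, define $q^{(j)}=u^{(j)}-\sigma F(x^{(j)})$. Then $\sigma q^{(j)}=y-T(x^{(j)})$, with $q^{(0)}=q$ and $q^{(J)}=-q'$. In particular,

$$\sigma(q+q')=T(x')-T(x).\tag{17}$$

We construct $W$ with $D\le Ce^{-cR^2}W$ and

$$KW\le(1-c/R^2)W+C/R^2.\tag{18}$$

### 1. Periodic systems

Assume $R\ge8\Lambda$. Let $P$ now denote a single collision, acting on $(x^{(j)},q^{(j)})$. It changes $q$ by

$$\xi=-\frac sR\int_0^rB(x+s\ell te_i)e_i\,dt .$$

Write $\chi_k=\chi(q_k)$. We have $\mathbb E[s\mid i]=\chi(u_i)/R$ and $|\chi(u_i)-\chi_i|\le\Lambda$. Eq. (5) and the symmetry of $B$ therefore give

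$$
\mathbb E\xi_k=\frac{-(B\chi)_k+O(1)}{dR^2},\qquad
\mathbb E[(\xi_k^2+\xi_k^4)e^{r/2}]\le\frac{C}{dR^2},\qquad
\sum_k|\xi_k|\le\frac{\Lambda r}R,
$$

with constants depending only on $\Lambda$.

For a set $I$ of coordinates, let $W_I=\exp[\lambda\sum_{k\in I}H(q_k)]$, and let $X$ be the change in $\sum_{k\in I}H(q_k)$. Then

$$0\le X-\sum_{k\in I}\chi_k\xi_k\le\frac12\sum_{k\in I}\xi_k^2,\qquad |X|\le\Lambda r/2 .$$

For $\lambda\le1/\Lambda$ we have $e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^{r/2}$. Put $\theta=\lambda/(dR^2)$. Taking expectations, with $\lambda$ small in terms of $\kappa,\Lambda,|I|$, gives

$$
\frac{PW_I}{W_I}-1\le\theta\Big[-\sum_{k\in I}\chi_k(B\chi)_k+\frac\kappa2\sum_{k\in I}\chi_k^2+C\Big],\tag{19}
$$

where $C$ depends on the same three quantities.

*For Theorem 1*, take $W=W_{\{1,\dots,d\}}$. By Eq. (3), the bracket is at most $C-\kappa|\chi|^2/2$. For large $R$ it follows that

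$$PW\le(1-\theta)W+\theta b\,\mathbf 1\{|q|_\infty\le R/4\},\tag{20}$$

with $b$ independent of $R$.

*For Theorem 2*, take $W=\sum_kW_k$, where $W_k=W_{\{k\}}$. Both $W_k|\chi_k|$ and $|\chi_k|$ are nondecreasing functions of $|q_k|$, so

$$(W_k+W_i)|\chi_k\chi_i|\le W_k\chi_k^2+W_i\chi_i^2 .$$

Diagonal dominance then gives $\sum_kW_k\chi_k(B\chi)_k\ge\kappa\sum_kW_k\chi_k^2$. Summing Eq. (19) with weights $W_k$ yields $PW-W\le\theta(-2W+Cd)$. If $|q|_\infty>R/4$, then $W\ge e^{\lambda R^2/32}\ge Cd$ by the condition on $R$. Thus Eq. (20) holds with $b=Cd$ and with $\lambda$ independent of $d$.

We now pass from one collision to a full step. Whenever $j\ge1$ and $|q^{(j)}|_\infty\le R/4$, the thermostat stops with probability $1/2$. The expected number of indices $0\le j<J$ with $|q^{(j)}|_\infty\le R/4$ is therefore at most two. Sum Eq. (20) up to $\min(J,n)$, apply Fatou's lemma, and use that $W$ is even. This gives

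$$KW\le(1-\theta)W+2\theta b .$$

In the setting of Theorem 1 this is Eq. (18). In both settings, iteration and truncation of $W$ show that every stationary distribution has $\mu(W)\le2b$. Moreover,

$$D\le e^{-R^2/8}+2\cdot\mathbf 1\{|q|_\infty>R/8\}\le3e^{-\lambda R^2/128}W .$$

Finally, $K$ is a sum, over the value of $J$, of Feller sub-Markov kernels. For continuous $0\le f\le1$, both $Kf$ and $K(1-f)=1-Kf$ are lower semicontinuous, so $K$ is Feller. The sublevel sets of $W$ are compact. A stationary distribution thus exists by the Krylov–Bogoliubov argument.

### 2. Confining systems

Let $|z|\le c_0R$, and put $m=1+|z|$ and $t=2/(dR^2)$. In an idealized step the displacement $\delta=x'-x$ satisfies $|\delta|\le\sigma S/R$. Since $\chi(p)=p$ and $\chi$ is 1-Lipschitz,

$$
\mathbb E\delta=\frac{\sigma}{dR^2}\,\mathbb E\sum_{j<J}\chi(u^{(j)})=t\sigma(q+\sigma F)+O(R^{-3}).
$$

Eq. (17) gives $q'=-q+B(x)\delta/\sigma+O(|\delta|^2)$ and $|q+q'|\le C|\delta|$. Hence

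$$
\begin{aligned}
\mathbb E|x'|^2-|x|^2&=2t\sigma\,x\cdot(q+\sigma F)+O(m/R^2),\\
\mathbb E|q'|^2-|q|^2&=-2t\,q\cdot B(q+\sigma F)+O(m/R^2),\\
\mathbb E\,x'\cdot q'-x\cdot q&=-2x\cdot q+O(m/R).
\end{aligned}
$$

Set $\Phi=|x|^2+\zeta|q|^2+t\sigma\,x\cdot q$ and $X=\Phi(z')-\Phi(z)$. The terms in $x\cdot q$ cancel in $\mathbb EX$. Confinement, Eq. (3) and $|F|\le C(1+|x|)$ give, for a small fixed $\zeta>0$,

$$\mathbb EX\le(C-cm^2)/R^2 .$$

For large $R$ we have $c|z|^2\le\Phi\le C|z|^2$. Put $W=e^{\lambda\Phi}$.

We have $|X|\le C(m|\delta|+|\delta|^2+m^2/R^2)$. If there is no reset, then $|\delta|\le2c_0R$ as well, and so $|X|\le C(1+S)$. On that event,

$$e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^{C\lambda(1+S)} .$$

The right side is always positive. For small fixed $\lambda$, its expectation is at most $1+(C-cm^2)/R^2$.

A reset requires $|z|>c_0R/2$ or $S>cR^2$, so its probability is at most $Ce^{-cR^2}W(z)$. This bounds both $D(z)$ and, since $W(0)=1$, the contribution of resets to $KW$. Eq. (18) follows.

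For $\bar Q$, the displacement satisfies $\mathbb E\delta=\sigma^2F/(dR^2)$ and $|\delta|=\ell r$. The same calculation with $\Phi=|x|^2$ gives Eq. (18) for $\bar Q$ and $\bar W=e^{\lambda|x|^2}$.

For both periodic and confining systems, a small $\lambda$ also ensures $\mathbb EW(x_0,q_0)\le C$ in the setting of Theorem 1.

## Appendix B. Relaxation in $O(R^2)$ steps

Call $1-\|\nu-\nu'\|$ the *overlap* of two probability measures. Put $N=4\lceil2R^2(2d)^{2d}\rceil$. We show that, for each fixed $\rho$ and all large $R$,

$$\|K^N(z,\cdot)-K^N(\tilde z,\cdot)\|\le1-c(\rho)\qquad\text{if }|z|,|\tilde z|\le\rho.\tag{21}$$

Periodic coordinates are lifted to $\mathbb R^d$, starting in a fixed cell. Projecting back can only increase the overlap.

**a) A shift estimate.** Let $Y_1,\dots,Y_k$ be independent, with $k\ge R^2$, and suppose their log-densities on $\mathbb R^d$ are $CR$-Lipschitz. Shift each by $w/k$. Each log-likelihood ratio is bounded by $\beta=CR|w|/k$, so each Hellinger affinity is at least $1/\cosh(\beta/2)\ge e^{-\beta^2/8}$. Affinities multiply, and the overlap is at least half the squared affinity. Thus the laws of $\sum Y_j$ and $\sum Y_j+w$ have overlap at least $\frac12e^{-C^2|w|^2/4}$.

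**b) The fair chain.** Consider the idealized scheme with all signs $s$ chosen by fair coins. Its coordinates perform a random walk. At each collision, the increment of $z^{(j)}=(x^{(j)},q^{(j)})$ has conditional mean and second moment $O(R^{-2})$. The conditional expectation of $1+|z|^2$ therefore grows by a factor of at most $1+C/R^2$ per collision. Momentum reversal does not change it.

There are at most $3N$ collisions in $N$ steps, except with probability $2/N$. The maximal inequality for nonnegative supermartingales now shows that, for each $\eta>0$, there is $\rho_\eta$ such that for large $R$

$$\Pr(\text{at most }3N\text{ collisions, and }|z|\le\rho_\eta\text{ throughout})\ge1-\eta.\tag{22}$$

Call a step *full* if it has exactly $d$ collisions, at the coordinates $1,\dots,d$ in that order. This has probability $(2d)^{-d}$, and the displacement then has density proportional to $e^{-|\delta|_1/\ell}$. Divide the steps into consecutive pairs. By Chebyshev's inequality, each half of the run contains at least $R^2$ pairs of full steps with probability at least $1/2$.

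*First half.* Condition on the collision counts and coordinate indices, and apply a) to the full displacements. The laws of $x_{N/2}$ from the two starting points have overlap at least some $c_1>0$. Apply Eq. (22) with $\eta=c_1/4$. The chains can then be coupled so that, with probability at least $c_1/2$, their coordinates agree at time $N/2$ and both momenta are bounded by a constant.

*Second half.* Restart the time index from such a pair of states. By Eq. (17),

$$
\sigma q_{N/2}=\sigma q_0+\sum_{j=0}^{N/4-1}\big[T(x_{2j+2})-2T(x_{2j+1})+T(x_{2j})\big].
$$

The two final laws thus differ only by a bounded translation of the momentum. Condition on the collision counts, the coordinate indices, and all positions except the middle positions of the full pairs. These middle positions are then independent, with densities proportional to

$$\exp\big[-(|x-x_{2j}|_1+|x_{2j+2}-x|_1)/\ell\big].$$

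By Eq. (3) and the derivative bounds, $T$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$ with Lipschitz log-Jacobian. The corresponding variables $-2T(x_{2j+1})/\sigma$ therefore satisfy the hypothesis of a), and the translation can be absorbed with probability bounded below.

Combining the two halves, the fair chains have overlap at least some $c_2(\rho)>0$ after $N$ steps.

**c) Restoring the bias of the signs.** On the event in Eq. (22), and for large $R$, there is no cutoff or reset, and $\alpha=1/2$. The path density of $K$ with respect to the fair chain is then $\prod_j(1+s_jv_j/R)$, where $v_j$ is the selected component of $u$ just before collision $j$. Here $|v_j|\le C(1+\rho_\eta)$.

Stop the sum $\sum_js_jv_j/R$ when $|z|$ exceeds $\rho_\eta$ or after $3N$ collisions. Under the fair law it is a martingale whose variance is bounded independently of $R$. Chebyshev's inequality and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ show that the density is at least some $c_\eta>0$ on an event of fair probability at least $1-2\eta$. The overlap for $K^N$ is consequently at least $c_\eta(c_2-4\eta)$. Taking $\eta=c_2/8$ proves Eq. (21).

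The same bound holds for $\bar Q$ after $dN$ jumps. In b), group the jumps in blocks of $d$, call a block full if its coordinates are $1,\dots,d$ in order, and use only the argument for the first half. In c), $v_j$ is the selected component of $\sigma F$.

**d) Proof of Lemma 4.** We use Harris' argument in the form of Ref. [15]. Eq. (18) gives $K^NW\le\vartheta W+b'$, with $\vartheta<1$ and $b'$ independent of $R$. Write $\Sigma=W(z)+W(\tilde z)$. Pairs with $\Sigma\le4b'/(1-\vartheta)$ lie in a bounded set independent of $R$, so Eq. (21) gives them an overlap of at least some $c_3>0$.

Put $\beta=c_3/(2b')$ and consider the distance $\mathbf 1_{z\ne\tilde z}(2+\beta\Sigma)$. After a maximal coupling of $N$ steps, its expectation is at most $2-c_3+\beta\vartheta\Sigma$ for those pairs, and at most $2+\beta(1+\vartheta)\Sigma/2$ for all others. This is a strict contraction, uniformly in $R$. It gives the unique stationary distribution and the convergence bound in Eq. (14). The moment bounds follow from Eq. (18).

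The same contraction holds for $\bar Q$. Since $\bar W\le e^{CR^2}$ on its state space, its mixing time is $O(R^4)$. $\square$

## Appendix C. Mixing of the exact jump chain in a periodic box

Write $Q=d^{-1}\sum_iQ_{(i)}$, where $Q_{(i)}$ moves coordinate $i$. Each $Q_{(i)}$ preserves $\pi$ by Lemma 1. Let $S_i$ be the corresponding jump with a fair sign, so that $\frac12S_i\le Q_{(i)}\le\frac32S_i$. Convexity gives

$$
\|g\|_{L^2(\pi)}^2-\|Qg\|^2_{L^2(\pi)}\ge\frac1d\sum_i\pi\big(\mathrm{Var}_{Q_{(i)}(x,\cdot)}g\big)\ge\frac1{2d}\sum_i\pi\big(\mathrm{Var}_{S_i(x,\cdot)}g\big).
$$

On each coordinate circle, $S_i$ has Fourier multiplier $(1+\ell^2k^2)^{-1}$, and the nonzero frequencies satisfy $|k|\ge2\pi/\Lambda$. The uniform average of $\mathrm{Var}_{S_i(x,\cdot)}g$ over the circle is therefore at least $cR^{-2}$ times the uniform variance of $g$ on it. The conditional density of $\pi$ on the circle varies by a factor of at most $e^{\Lambda^2/\sigma}$. By Eq. (6), the right side above is at least $c\gamma(dR^2)^{-1}\mathrm{Var}_\pi g$. This proves the norm bound in Lemma 5.

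After $n_0=\lceil d\log(8d)\rceil$ jumps, every coordinate has been selected with probability at least $7/8$. The corresponding part of $Q^{n_0}(x,\cdot)$ has density with respect to $\pi$ at most

$$M=(3/2)^{n_0}(CR)^de^{Cd}.$$

Indeed, the $S_i$ commute, each has density at most $CR$ relative to the uniform measure on its circle, and $\max U-\min U\le Cd$. It follows that

$$\|Q^{n_0+n}(x,\cdot)-\pi\|\le\tfrac18+M\big[1-c\gamma/(dR^2)\big]^n .$$

Since $\log M\le Cd\log(dR)$, Eq. (15) follows. $\square$

## References

1. B. Leimkuhler and C. Matthews, Appl. Math. Res. Express **2013**, 34 (2013).
2. B. Leimkuhler, C. Matthews, and G. Stoltz, IMA J. Numer. Anal. **36**, 13 (2016).
3. B. Leimkuhler and X. Shang, "Adaptive thermostats for noisy gradient systems," arXiv:1505.06889.
4. B. Leimkuhler and M. Sachs, "Efficient numerical algorithms for the generalized Langevin equation," arXiv:2012.04245.
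5. Z. Zhang, X. Liu, Z. Chen, H. Zheng, K. Yan, and J. Liu, J. Chem. Phys. **147**, 034109 (2017); arXiv:1705.02236.
6. S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, Phys. Lett. B **195**, 216 (1987).
7. E. A. J. F. Peters and G. de With, Phys. Rev. E **85**, 026703 (2012).
8. J. Bierkens, P. Fearnhead, and G. Roberts, Ann. Statist. **47**, 1288 (2019).
9. P. Monmarché, M. Rousset, and P.-A. Zitt, "Exact targeting of Gibbs distributions using velocity-jump processes," arXiv:2008.09360.
10. F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy sampling for diffusion models and log-concave distributions," arXiv:2602.01338.
11. F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang, "Exact simulation of diffusions and improved algorithms for log-concave sampling," arXiv:2608.05022.
12. D. W. Peaceman and H. H. Rachford, J. Soc. Indust. Appl. Math. **3**, 28 (1955).
13. D. Li *et al.*, "Stationary state distribution and efficiency analysis of the Langevin equation via real or virtual dynamics," arXiv:1707.04685.
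14. J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov, SIAM J. Numer. Anal. **48**, 552 (2010).
15. M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," Progr. Probab. **63**, 109 (2011).
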